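# The Minimax Regret of Online Forest Density Estimation, with One Forest or Several

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner predicts $T$ outcomes in $[m]^n$ under the log-loss and competes with the best Markov forest in hindsight. Koriche (2016) obtained a regret of $O(nm^2\ln T+n^2\sqrt T\ln T)$ by playing one random forest per round. We show that for all $n\ge3$, $m\ge2$ and $T\ge1$, the minimax regret of this game is, up to universal constants,
$$n\ln\binom{T+m^2-1}{T}+n\ln m\,\sqrt{T\min\{T,\ln n\}} .$$
A horizon-independent algorithm attains it in $O(n^2)$ time per round. We then let the learner play a mixture of $k$ forests. Two forests already give regret logarithmic in $T$, in quasi-quadratic time per round. For every $k\ge 2$, the minimax regret is $\tilde\Theta\big(n\min\{T,m^2\}+n\sqrt{\min\{T,n/\ln k\}}\big)$. Thus a term of order $n^{3/2}$ persists, up to logarithms, with any polynomial number of forests.

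## 1 INTRODUCTION

Tree-structured graphical models are among the few high-dimensional models for which both inference and learning are tractable. Such a model is specified by an acyclic graph $F$ and a consistent family $\theta$ of node and edge marginals. It assigns to an outcome $x\in[m]^n$ the probability
$$\mathbb P_{F,\theta}(x)=\prod_{i=1}^n\theta_i(x_i)\prod_{(i,j)\in F}\frac{\theta_{ij}(x_i,x_j)}{\theta_i(x_i)\theta_j(x_j)}.\tag{1}$$
Given a batch of data, the most likely model is found by a spanning tree computation (Chow and Liu, 1968).

In the online problem, the learner announces a model before each outcome, and nothing is assumed about the sequence. Its *regret* is its expected cumulative log-loss minus that of the best forest. Koriche (2016) gave a quasi-quadratic algorithm with regret $O(nm^2\ln T+n^2\sqrt T\ln T)$, with another factor $\ln T$ in the second term when the horizon is unknown. He asked for lower bounds and conjectured that they are essentially logarithmic in $T$.

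Other work narrows the question without settling it. Component Hedge (Koolen et al., 2010), run on edge losses of range $\ln(mT)$, reduces the second term to $O(n\ln(mT)\sqrt{T\ln n})$, at the price of an entropic projection in each round. The $\Omega(n^2/\varepsilon^2)$ sample bound of Bhattacharyya et al. (2021) is the batch counterpart of an $\Omega(n\sqrt T)$ regret bound. The Bayesian predictor of Meilă and Jaakkola (2006) has logarithmic regret, but it mixes all $n^{n-2}$ trees and needs a determinant to evaluate a single probability.

**Our Results.** Let $R_T^{(k)}$ be the minimax regret of learners that play mixtures of at most $k$ forests, so that $k=1$ is Koriche's game. Put
$$\Lambda=\ln\binom{T+m^2-1}{T}\le m^2\ln(T+1).$$

For one forest, we prove that
$$R_T^{(1)}=\Theta\Big(n\Lambda+n\ln m\sqrt{T\min\{T,\ln n\}}\Big)$$
with universal constants (Theorem 2). The upper bound has no factor $\ln T$ on the $\sqrt T$ term, and costs one maximum spanning tree computation per round. The lower bound shows that the factors $\ln m$ and $\sqrt{\ln n}$ are both necessary. It also rules out logarithmic regret in this game.

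For $k\ge2$ forests, we obtain regret
$$O\bigg(n\Lambda+n\ln n\ln(mT)+n^{3/2}\ln n\sqrt{\frac{\ln m\,\ln(mT)}{\ln k}}\bigg)$$
in time $\tilde O(kn^2)$ per round. So the $\sqrt T$ term disappears at $k=2$, while inference in the played model remains linear in $n$. We also prove a lower bound, valid for mixtures with arbitrary structures, parameters and weights, that gives the minimax regret up to logarithmic factors for every $k$ (Theorem 3 and Corollary 1).

**Paper Structure.** Sections 2 and 3 give background on random spanning trees and Markov forests. Section 4 describes the algorithm. Section 5 proves the upper and lower bounds and assembles the main theorems. Section 6 discusses related work and what remains open.

## 2 RANDOM SPANNING TREES

Throughout, $n\ge3$ and $m\ge2$. The notations $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\ln(nmT)$, and also of $\ln k$ in running times. Let $\mathbf T_n$ be the set of the $n^{n-2}$ spanning trees on $[n]$. For a vector $w$ indexed by the edges of the complete graph, write $w(F)=\sum_{e\in F}w_e$ and $\operatorname{opt}(w)=\max_{F\in\mathbf T_n}w(F)$. Prim's algorithm finds a maximizer in $O(n^2)$ time.

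We use two smoothed versions of $\operatorname{opt}$. For $\eta>0$ and a vector $r$ of independent exponential variables of mean one, let
$$\Phi_\eta(w)=\mathbb E\operatorname{opt}(w+r/\eta),\qquad \Psi_\eta(w)=\frac1\eta\ln\sum_{F\in\mathbf T_n}\mathrm e^{\eta w(F)}.$$

Let $\pi_w$ be the distribution on $\mathbf T_n$ with $\pi_w(F)\propto \mathrm e^{w(F)}$. We need two known facts about it.

- By the matrix-tree theorem, its normalizing constant is $\det(J^\top\operatorname{diag}(\mathrm e^{w})J)$. Here $J$ is the signed edge-node incidence matrix with one column deleted.
- For arbitrary weights, a tree can be drawn within total variation distance $\delta$ of $\pi_w$ in time $O(n^2\log n\log(n/\delta))$ (Anari et al., 2021, Theorem 2).

Running times count operations on real numbers at unit cost.

## 3 MARKOV FORESTS AND THEIR MIXTURES

A *Markov forest* is a distribution of the form (1) in which each table $\theta_{ij}$ has marginals $\theta_i$ and $\theta_j$. Equivalently, after rooting each component, it is a product of root marginals and child-given-parent conditionals. Adding an edge with $\theta_{ij}=\theta_i\otimes\theta_j$ does not change (1). Hence Markov forests and Markov trees define the same distributions, and our results apply to both classes.

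Let $\mathcal M_k$ be the set of convex combinations of at most $k$ Markov forests. The components need not share any parameter. In round $t$, a *$k$-learner* picks $Q^t\in\mathcal M_k$, possibly at random, and then observes $x^t$. The minimax regret is
$$R_T^{(k)}=\inf_{k\text{-learners}}\ \max_{x^{1:T}}\bigg[\sum_{t=1}^T\mathbb E\ln\frac1{Q^t(x^t)}-\min_{Q\in\mathcal M_1}\sum_{t=1}^T\ln\frac1{Q(x^t)}\bigg].$$

## 4 THE ONLINE ALGORITHM

Let $N^t_i(u)$ and $N^t_{ij}(u,v)$ count the rounds before $t$ in which $x_i=u$ and $(x_i,x_j)=(u,v)$, respectively. With $\alpha=1+(\ln n)/m^2$, we use the tables
$$\theta^t_{ij}(u,v)=\frac{N^t_{ij}(u,v)+\alpha}{t-1+\alpha m^2},\qquad\theta^t_i(u)=\frac{N_i^t(u)+\alpha m}{t-1+\alpha m^2}.\tag{2}$$
The node pseudo-count is $m$ times the edge pseudo-count, which makes the tables consistent. By (1), the loss of a tree $F$ in round $t$ is
$$\ell^t(F):=-\ln\mathbb P_{F,\theta^t}(x^t)=a^t-g^t(F),\tag{3}$$
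where
$$a^t=-\sum_i\ln\theta_i^t(x_i^t),\qquad g^t_{ij}=\ln\frac{\theta^t_{ij}(x_i^t,x_j^t)}{\theta_i^t(x_i^t)\theta_j^t(x_j^t)}.$$

Set $\lambda_t=\ln\big(m^2(1+t/\ln n)\big)$ and $H_t=n\ln m+\ln(t+1)$. The learning rates, which are nonincreasing, are
$$\eta_t=\frac1{16\ln m\sqrt{1+t/\ln n}}\quad(k=1),\qquad \eta_t=2^{-22}\min\bigg\{\frac1{\lambda_t},\sqrt{\frac{\ln k}{\lambda_tH_t}}\bigg\}\quad(k\ge2).$$
Let $\mathbb U$ be the uniform distribution on $[m]^n$, which is itself a Markov forest.

> **Algorithm 1.** Start from $w^0=0$. In round $t=1,2,\dots$, do the following.
>
> *If $k=1$:*
> 1. Draw a fresh exponential vector $r$. Let $F$ be a maximum spanning tree for $w^{t-1}+r/\eta_t$.
> 2. Play $\mathbb P_{F,\theta^t}$.
> 3. Observe $x^t$. Set $w^t_e=w_e^{t-1}+g_e^t-2\eta_t(g_e^t)^2$ for every edge $e$, and update the counts.
>
> *If $k\ge2$:*
> 1. Draw $F_1,\dots,F_k$ independently, each within total variation distance $\delta_t=1/(knt^2\lambda_t)$ of $\pi_{\eta_tw^{t-1}}$.
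> 2. With probability $1/2$, play $\frac1k\sum_{j=1}^k\mathbb P_{F_j,\theta^t}$. Otherwise, play $\frac t{t+1}\mathbb P_{F_1,\theta^t}+\frac1{t+1}\mathbb U$.
> 3. Observe $x^t$. Set $w^t=w^{t-1}+g^t$, and update the counts.

**Theorem 1.** Algorithm 1 is a horizon-independent $k$-learner. Round $t$ takes time $O(n^2)$ if $k=1$, and $O(kn^2\log n\log(knmt))$ if $k\ge2$.

*Proof.* The tables are stored as counts, and each entry of (2) is available in constant time. A round reads and increments one count per node and per edge. The remaining work is one call to Prim's algorithm, or $k$ calls to the sampler of Section 2. □

The counts occupy $O(n^2m^2)$ memory. Writing out the tables of the played model, if required, takes $O(knm^2)$ additional time.

## 5 REGRET ANALYSIS

Following Koriche (2016), we split the regret of the algorithm in two. The *parametric regret* is $\min_F\sum_t\ell^t(F)$ minus the loss of the best Markov forest. The *structural regret* is the expected loss of the algorithm minus $\min_F\sum_t\ell^t(F)$. Both minima range over $\mathbf T_n$.

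### 5.1 PARAMETRIC REGRET

**Lemma 1.** The parametric regret is at most $n\Lambda+n\min\{2\sqrt{T\ln n},\,(1+\ln T)\ln n\}$.

*Proof.* Fix $F\in\mathbf T_n$. For a node or edge $z$, let $\Pi_z=\prod_t\theta_z^t(x_z^t)$, and let $\hat\Pi_z$ be the likelihood of $x_z^{1:T}$ under its empirical table. The empirical tables maximize the likelihood on $F$. So by (1), the excess of $\sum_t\ell^t(F)$ over the loss of the best model on $F$ is
$$\sum_{e\in F}\ln\frac{\hat\Pi_e}{\Pi_e}-\sum_i(\deg_F(i)-1)\ln\frac{\hat\Pi_i}{\Pi_i}.$$
Each $\Pi_i$ is a Dirichlet mixture of i.i.d. likelihoods, so $\Pi_i\le\hat\Pi_i$. The second sum is therefore nonnegative and can be dropped.

Fix an edge $e$, and let $K$ be the number of sequences with the same counts as $x_e^{1:T}$. Then $\hat\Pi_e\le1/K$. With pseudo-count $1$ in place of $\alpha$, the product $\Pi_e$ would equal $\mathrm e^{-\Lambda}/K$. Passing to $\alpha$ multiplies its $t$-th factor by at least
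$$\frac{t-1+m^2}{t-1+m^2+\ln n}\ge\Big(1+\frac{\ln n}t\Big)^{-1}.$$
Hence $\ln(\hat\Pi_e/\Pi_e)\le\Lambda+\sum_t\ln(1+(\ln n)/t)$. Conclude with $\ln(1+y)\le\min\{\sqrt y,y\}$. □

### 5.2 STRUCTURAL REGRET WITH ONE FOREST

An edge score can be as large as $\ln t$, but its mean square does not grow with the horizon. This is what removes the factor $\ln T$.

**Lemma 2.** For all edges $e$, all $F\in\mathbf T_n$ and all $t,T\ge1$,
$$|g_e^t|\le\lambda_t,\qquad0\le\ell^t(F)\le n\lambda_t,\qquad\sum_{t=1}^T(g_e^t)^2\le32\,T\ln^2m.$$

*Proof.* Let $y_e^t=-\ln\theta_e^t(x_e^t)$. An entry of an edge table is at most each of its marginals, so $|g_e^t|\le y_e^t$. Every node has degree at least one in $F$, so $\ell^t(F)\le\sum_{e\in F}y_e^t$. Since $\alpha\ge(\ln n)/m^2$, (2) gives $y_e^t\le\lambda_t$. This proves the first two claims.

Suppose that round $t\le T$ is the $s$-th occurrence of the value $x_e^t$. Since $\alpha\ge1$ and $s\le t$,
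$$\theta_e^t(x_e^t)\ge\frac{s-1+\alpha}{m^2(t-1+\alpha)}\ge\frac s{m^2T}.$$
There are $m^2$ values, so at most $m^4T\mathrm e^{-z}$ rounds have $y_e^t>z$. With $z_0=4\ln m$,
$$\frac1T\sum_{t=1}^T(y_e^t)^2\le\int_0^\infty2z\min\{1,\mathrm e^{z_0-z}\}\,dz=z_0^2+2z_0+2\le32\ln^2m.\qquad\square$$

The next lemma is the usual potential argument (see Abernethy et al., 2014).

**Lemma 3.** If $w^0=0$ and $\eta_1\ge\dots\ge\eta_T>0$, then
$$\sum_{t=1}^T\big[\Phi_{\eta_t}(w^t)-\Phi_{\eta_t}(w^{t-1})\big]\ge\operatorname{opt}(w^T)-\frac{3n\ln n}{\eta_T}.$$
The same holds with $\Psi$ in place of $\Phi$.

*Proof.* Both potentials are at least $\operatorname{opt}(w)$ and tend to it as $1/\eta\to0$. Both grow with $1/\eta$ at rate at most $3n\ln n$. For $\Phi$, this follows from the sublinearity of $\operatorname{opt}$ and
$$\mathbb E\operatorname{opt}(r)\le n\,\mathbb E\max_er_e\le n(1+2\ln n).$$
For $\Psi$, the derivative in $1/\eta$ is the entropy of $\pi_{\eta w}$, which is at most $n\ln n$. The claim follows by telescoping. □

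**Lemma 4.** For $k=1$ and $T\ge\ln n$, the structural regret is at most $76\,n\ln m\sqrt{T\ln n}$.

*Proof.* We first bound the effect of changing the weights. Let $\tau_e(w)$ be the maximum, over paths that join the ends of $e$ and avoid $e$, of the smallest weight on the path. The edge $e$ lies in every maximum spanning tree if $w_e>\tau_e(w)$, and in none if $w_e<\tau_e(w)$. Hence, for every real $s$,
$$\operatorname{opt}(w+s\mathbf 1_e)-\operatorname{opt}(w)=\int_0^s\mathbb 1[w_e+z>\tau_e(w)]\,dz.\tag{4}$$
The threshold $\tau_e$ does not depend on $w_e$ and is nondecreasing in the other weights. So if $v\ge0$ or $v\le0$, changing the coordinates one at a time gives
$$\operatorname{opt}(w+v)-\operatorname{opt}(w)\le\sum_e\big[\operatorname{opt}(w+v_e\mathbf 1_e)-\operatorname{opt}(w)\big].\tag{5}$$

Let $p_e$ be the probability that $e$ lies in the maximum spanning tree for $w+r/\eta$. For every real $y$, the tail $\Pr(r_e>y-\eta z)$ is at most $\mathrm e^{\eta z}\Pr(r_e>y)$ when $z\ge0$, and at least this quantity when $z\le0$. Apply (4) and (5) at $w+r/\eta$ and take expectations. For $v\ge0$ or $v\le0$, we get
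$$\Phi_\eta(w+v)-\Phi_\eta(w)\le\sum_ep_e\frac{\mathrm e^{\eta v_e}-1}\eta.$$
For an arbitrary vector $h$, the point $w+h$ is the midpoint of $w+2\max\{h,0\}$ and $w+2\min\{h,0\}$. Since $\Phi_\eta$ is convex,
$$\Phi_\eta(w+h)-\Phi_\eta(w)\le\sum_ep_e\frac{\mathrm e^{2\eta h_e}-1}{2\eta}.\tag{6}$$

Now take $\eta=\eta_t$, $w=w^{t-1}$ and $h=w^t-w^{t-1}$. With $y=1+t/\ln n$, we have
$$\eta_t\lambda_t=\frac{2\ln m+\ln y}{16\sqrt y\ln m}\le\frac14.$$
So $z=2\eta_tg_e^t$ satisfies $|z|\le1/2$, and $\mathrm e^{2\eta_th_e}=\mathrm e^{z-z^2}\le1+z$. The right side of (6) is thus at most $\sum_ep_eg_e^t$, the expected score of the played tree.

By (3) and Lemma 3, the expected loss of the algorithm exceeds $\sum_t\ell^t(F)$ by at most
$$\frac{3n\ln n}{\eta_T}+2\sum_{e\in F}\sum_{t=1}^T\eta_t(g_e^t)^2.$$
The first term is at most $48\sqrt2\,n\ln m\sqrt{T\ln n}$. Lemma 2 holds for every prefix and $\eta_t$ is nonincreasing. Summation by parts therefore bounds the second term by $64n\ln^2m\sum_t\eta_t\le8n\ln m\sqrt{T\ln n}$. □

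### 5.3 STRUCTURAL REGRET WITH SEVERAL FORESTS

Playing one tree drawn from $\pi_{\eta w}$ costs about $\eta V$ per round relative to the potential $\Psi_\eta$, where $V$ is the variance of its loss. Averaging several trees gains an amount that also grows with $V$. We show that the gain covers the cost even when $\eta$ is about $\sqrt{(\ln k)/n}$. This requires two-sided control of the loss in terms of its true variance.

In Lemmas 5 and 6, $w$ is arbitrary, $F\sim\pi_w$, and $\|g\|_\infty\le\lambda$ with $\lambda\ge1$. We write
$$G=g(F)-\mathbb Eg(F),\qquad V=\mathbb EG^2,\qquad\psi(s)=\ln\mathbb E\,\mathrm e^{sG}.$$
Both lemmas are trivial when $V=0$, so their proofs assume $V>0$.

**Lemma 5.** For $|s|\le1/(2\lambda)$, we have $s^2V/3\le\psi(s)\le s^2V$. Moreover, $V\le2\lambda\,(\operatorname{opt}(g)-\mathbb Eg(F))$.

*Proof.* Let $D=\operatorname{diag}(g)$. Let the columns of $U$ be an orthonormal basis of the range of $\operatorname{diag}(\mathrm e^{w/2})J$. By the matrix-tree theorem, $\mathbb E\,\mathrm e^{sg(F)}=\det(U^\top \mathrm e^{sD}U)$. Put $A_j=U^\top D^jU$. Expanding the log-determinant at $s=0$ gives
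$$\psi''(0)=\operatorname{tr}(A_2-A_1^2),\qquad\psi'''(0)=\operatorname{tr}(A_3-3A_1A_2+2A_1^3).$$
Complete $U$ to an orthonormal basis, in which $D$ has the block form $\begin{pmatrix}A&C\\C^\top&A'\end{pmatrix}$. Then
$$A_1=A,\qquad A_2=A^2+CC^\top,\qquad A_3=A^3+ACC^\top+CC^\top A+CA'C^\top.$$
Substituting,
$$\psi''(0)=\operatorname{tr}(CC^\top),\qquad\psi'''(0)=\operatorname{tr}(A'C^\top C)-\operatorname{tr}(ACC^\top).$$
The blocks $A$ and $A'$ have operator norm at most $\lambda$, so $|\psi'''(0)|\le2\lambda\psi''(0)$. Replacing $w$ by $w+sg$ gives the same inequality at every $s$. Therefore
$$V\mathrm e^{-2\lambda|s|}\le\psi''(s)\le V\mathrm e^{2\lambda|s|}.$$
Since $\psi(0)=\psi'(0)=0$, integrating twice yields $s^2V/\mathrm e\le\psi(s)\le(\mathrm e-2)s^2V$ for $|s|\le1/(2\lambda)$. Finally,
$$\operatorname{opt}(g)-\mathbb Eg(F)=\lim_{s\to\infty}\psi'(s)=\int_0^\infty\psi''(s)\,ds\ge\frac V{2\lambda}.\qquad\square$$

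**Lemma 6.** Let $G_1,G_2,\dots$ be independent copies of $G$, and let $\Gamma_k=\mathbb E\ln\big(\frac1k\sum_{j\le k}\mathrm e^{G_j}\big)$. For $k\ge2$,
$$\Gamma_k\ge2^{-20}\min\{V/\lambda,\sqrt{V\ln k}\}.$$

*Proof.* An average of $k$ terms is the mean of the averages over subsets of any fixed size. By concavity of the logarithm, $\Gamma_k$ is therefore nondecreasing in $k$. Put
$$u=\min\{(\ln k)/5,\ V/(320\lambda)^2\}.$$
Since $320\cdot2048\le2^{20}$, it suffices to prove $\Gamma_k\ge\sqrt{uV}/2048$.

*Case $u<1024$.* Let $\Delta=G_1-G_2$, so that $\Gamma_2=\mathbb E\ln\cosh(\Delta/2)$ and $\mathbb E\Delta^2=2V$. Take $s=1/(2\lambda+\sqrt V)$. The inequality $\cosh y-1\ge|y|^3/4$ and Lemma 5 give
$$\tfrac14s^3\,\mathbb E|\Delta|^3\le \mathrm e^{\psi(s)+\psi(-s)}-1\le \mathrm e^{2s^2V}-1\le7s^2V.$$
Integrating $\tanh y\ge y/(1+y)$, valid for $y\ge0$, gives $\ln\cosh y\ge y^2/(2+2|y|)$. By the Cauchy–Schwarz inequality,
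$$\Gamma_2\ge\mathbb E\frac{\Delta^2}{8+4|\Delta|}\ge\frac{(2V)^2}{16V+112V/s}\ge\frac{sV}{32}\ge\frac1{64}\min\Big\{\frac V{2\lambda},\sqrt V\Big\}.$$
In this case $\sqrt{uV}\le32\min\{V/(2\lambda),\sqrt V\}$, which gives the claim.

*Case $u\ge1024$.* Take $s=\sqrt{u/V}\le1/(320\lambda)$. By the Paley–Zygmund inequality and Lemma 5, the event $\mathrm e^{sG}\ge\frac12\mathrm e^{\psi(s)}$ has probability at least
$$\tfrac14\mathrm e^{2\psi(s)-\psi(2s)}\ge\tfrac14\mathrm e^{-4u}.$$
On this event, $G\ge(u/3-\ln2)/s\ge\sqrt{uV}/4$.

Let $k'=\lfloor \mathrm e^{5u}\rfloor\le k$. With probability at least $1/2$, the event occurs for one of the first $k'$ copies. Their maximum is always at least $-|G_1|$, and $\mathbb E|G_1|\le\sqrt V$. Hence
$$\Gamma_{k'}\ge\mathbb E\max_{j\le k'}G_j-\ln k'\ge\frac{\sqrt{uV}}8-\sqrt V-5u.$$
Both $\sqrt V$ and $5u=5s\sqrt{uV}$ are at most $\sqrt{uV}/32$. So $\Gamma_k\ge\sqrt{uV}/16$. □

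**Lemma 7.** For $k\ge2$, the structural regret is at most $3n\ln n/\eta_T+\ln T+3$.

*Proof.* Assume first that sampling is exact. Fix a round $t$, let $F\sim\pi_{\eta_tw^{t-1}}$, and set $\bar\ell=\mathbb E\ell^t(F)$. We apply Lemmas 5 and 6 with $g=g^t$ and $\lambda=\lambda_t$.

The first mixture in Algorithm 1 has expected loss $\bar\ell-\Gamma_k$. The second has expected loss at most $\min\{\bar\ell+1/t,H_t\}$. So the expected loss in this round is at most
$$\bar\ell+\frac1t-\frac{\Gamma_k+(\bar\ell-H_t)_+}2.\tag{7}$$

We claim that the last fraction is at least $\eta_tV$. Losses are nonnegative, so Lemma 5 gives $V\le2\lambda_t\bar\ell$. If $\bar\ell\ge2H_t$, then $\eta_tV\le\bar\ell/4\le(\bar\ell-H_t)/2$. Otherwise $V\le4\lambda_tH_t$, and Lemma 6 gives
$$\frac{\Gamma_k}2\ge2^{-21}V\min\bigg\{\frac1{\lambda_t},\sqrt{\frac{\ln k}{4\lambda_tH_t}}\bigg\}\ge\eta_tV.$$
This proves the claim. By Lemma 5 again,
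$$\Psi_{\eta_t}(w^t)-\Psi_{\eta_t}(w^{t-1})=\mathbb Eg^t(F)+\frac{\psi(\eta_t)}{\eta_t}\le a^t-\bar\ell+\eta_tV.$$
Thus (7) is at most $a^t+1/t-[\Psi_{\eta_t}(w^t)-\Psi_{\eta_t}(w^{t-1})]$. Sum over $t$, and use Lemma 3 with $\sum_ta^t-\operatorname{opt}(w^T)=\min_F\sum_t\ell^t(F)$. The structural regret is at most $3n\ln n/\eta_T+\ln T+1$.

By Lemma 2, every mixture that the algorithm can play has loss in $[0,n\lambda_t]$. The weights do not depend on the sampled trees. Approximate sampling therefore adds at most $\sum_tk\delta_tn\lambda_t\le2$. □

### 5.4 LOWER BOUNDS

We begin with the cost of the parameters, which no learner can avoid.

**Lemma 8.** For every $k$, $R_T^{(k)}$ is nondecreasing in $T$, and $R_T^{(k)}\ge n\Lambda/81$.

*Proof.* Extend a sequence by one outcome drawn from its best forest. On this outcome, no learner has smaller expected loss than that forest. This proves monotonicity.

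By Shtarkov (1987), the worst-case regret against a class is at least $\ln\sum_{x^{1:T}}\max_Q\prod_tQ(x^t)$, where $Q$ ranges over the class. This also holds for randomized learners, as one sees by drawing the sequence from the normalized maximum likelihood distribution.

Markov forests on a matching include all products of $\lfloor n/2\rfloor\ge n/3$ distributions on $d=m^2$ symbols. Hence $R_T^{(k)}\ge\frac n3\ln S_T$, where
$$S_T=\sum_{T_1+\dots+T_d=T}\frac{T!}{\prod_uT_u!}\prod_u\Big(\frac{T_u}T\Big)^{T_u}$$
is the Shtarkov sum on $d$ symbols. It remains to show that $\Lambda\le27\ln S_T$.

The sum $S_T$ is nondecreasing in $T$, since one can sum over a new symbol while keeping the previous maximizer. Also $S_T\ge(d/T)^T$, since each sequence has maximum likelihood at least $T^{-T}$.

If $T\le d/4$, then $\Lambda\le T\ln(\mathrm e(T+d)/T)\le2T\ln(d/T)\le2\ln S_T$.

If $T>d/4$, then $\ln S_T\ge\lfloor d/4\rfloor\ln4\ge d/8$. Recall that $(j/\mathrm e)^j\le j!\le \mathrm e\sqrt{j+1}\,(j/\mathrm e)^j$. With the AM–GM inequality, this shows that each of the $\mathrm e^\Lambda$ terms of $S_T$ is at least $(\mathrm e\sqrt{1+T/d})^{-d}$. Moreover, $\Lambda\ge(d-1)\ln(1+T/d)\ge\frac34d\ln(1+T/d)$. So $\ln S_T\ge\Lambda/3-d$, and $\Lambda\le27\ln S_T$. □

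For the cost of the structure, we need a distribution under which many trees are tied and small mixtures gain little.

**The hard distribution.** Fix an integer $b$ with $3\le b\le n$. Partition $[n]$ into $\lfloor n/b\rfloor$ *full* blocks of size $b$ and leftover singleton blocks. Each block $B$ draws two uniform symbols $Z_B^+,Z_B^-\in[m]$, and each node $i$ draws a fair sign $\sigma_i$. All these draws are independent. For $i\in B$, set $x_i=Z_B^{\sigma_i}$.

Let $\mu$ be the family of node and edge marginals of $x$, and write $P_F=\mathbb P_{F,\mu}$. Every node is uniform, and different blocks are independent. For distinct $i,j$ in one block, the ratio $\mu_{ij}(u,v)/(\mu_i(u)\mu_j(v))$ is $(m+1)/2$ if $u=v$, and $1/2$ otherwise. Define
$$\gamma=\ln(m+1),\qquad W_B=\mathbb 1[Z_B^+\ne Z_B^-],\qquad Y_B=\gamma(1-W_B/2)-\ln2.$$
The logarithm of the ratio at $(x_i,x_j)$ is then $Y_B+\frac\gamma2W_B\sigma_i\sigma_j$. We have
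$$\mathbb EY_B=\gamma\frac{m+1}{2m}-\ln2\ge\frac\gamma{16}.\tag{8}$$
This is checked directly for $m=2,3$, and follows from $\ln2/\ln5<7/16$ for $m\ge4$.

Below, sums over $B$ range over full blocks. Let $\xi=-n\ln m+(b-1)\sum_BY_B$. Given a tree $F$, let $F_B$ be its set of edges inside $B$, and let $d_B=b-1-|F_B|\in[0,b]$. Then
$$\ln P_F(x)=\xi-\sum_Bd_BY_B+\frac\gamma2\sum_BW_B\sum_{(i,j)\in F_B}\sigma_i\sigma_j.\tag{9}$$

**Lemma 9.** Every $Q\in\mathcal M_k$ satisfies $\mathbb E\ln Q(x)\le\mathbb E\xi+\gamma\big(\sqrt{n\ln k}+3b\ln k\big)$.

*Proof.* We bound separately what can be gained by choosing the parameters and by choosing the trees.

*Parameters.* Let $Q'$ be any Markov tree with structure $F$. We claim that
$$\mathbb E\big[(Q'(x)/P_F(x))^{1/(2b)}\big]\le1.\tag{10}$$
Root $F$ and write $Q'/P_F=\prod_jf_j$, where $f_j=Q'(x_j\mid x_{\mathrm{pa}(j)})/\mu(x_j\mid x_{\mathrm{pa}(j)})$. At the root, $f_j$ is the ratio of marginals. Conditionally on all blocks other than that of $j$, the factor $f_j$ has mean one. This holds whether or not the parent of $j$ lies in the same block.

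Split the nodes into $b$ classes, each with at most one node per block. Within a class, draw an arc from the block of each node to the block of its parent, whenever these blocks differ. Out-degrees are at most one, so the directed cycles are disjoint, and each has length at least two. Move one node from each cycle to a second class. Neither resulting class has a directed cycle.

In an acyclic class, some node $j$ has a block with no incoming arc. The variables of this block occur in no factor of the class other than $f_j$, so integrating them out removes $f_j$. By induction, the product of the factors in the class has mean one. Hölder's inequality over the $2b$ classes gives (10).

*Trees.* We claim that for $0<s\le2/(b\gamma)$,
$$\mathbb E\exp\big(s(\ln P_F(x)-\xi)\big)\le\exp(s^2\gamma^2n/8).\tag{11}$$
The products $\sigma_i\sigma_j$ along the edges of a forest are independent fair signs. So, conditionally on the symbols $Z_B^\pm$, the last term of (9) contributes a factor of at most $\exp(s^2\gamma^2n/8)$. The variables $Y_B$ are independent and have range $\gamma/2$. By Hoeffding's lemma and (8),
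$$\mathbb E\,\mathrm e^{-sd_BY_B}\le\exp\Big(-\frac{sd_B\gamma}{16}+\frac{s^2d_B^2\gamma^2}{32}\Big)\le1.$$
This proves (11).

*Conclusion.* Let $Q$ have components $Q_1,\dots,Q_k$, with trees $F_1,\dots,F_k$. Then
$$\ln Q(x)\le\xi+\max_j\ln\frac{Q_j(x)}{P_{F_j}(x)}+\max_j\big(\ln P_{F_j}(x)-\xi\big).$$
Apply the inequality $\mathbb E\max_jX_j\le\beta^{-1}\ln\sum_j\mathbb E\,\mathrm e^{\beta X_j}$ to the two maxima, with $\beta=1/(2b)$ and $\beta=s$ respectively. By (10) and (11),
$$\mathbb E\ln Q(x)\le\mathbb E\xi+2b\ln k+\frac{\ln k}s+\frac{s\gamma^2n}8.$$
For $k=1$, let $s\to0$. For $k\ge2$, take $1/s=b\gamma/2+\gamma\sqrt{n/(8\ln k)}$ and use $\gamma\ge1$. □

The best tree in hindsight, in contrast, profits from the fluctuations of the sample.

**Lemma 10.** If $x^1,\dots,x^T$ are independent copies of $x$, then
$$\mathbb E\max_{F\in\mathbf T_n}\sum_{t=1}^T\ln P_F(x^t)\ge T\,\mathbb E\xi+\frac{\gamma n}{480}\sqrt{T\min\{T,\ln b\}}.$$

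*Proof.* Number the nodes of each full block $B$ from $1$ to $b$, and put $X_{ij}=\sum_tW_B^t\sigma_i^t\sigma_j^t$. Join each $j\ge2$ to a node $i<j$ that maximizes $X_{ij}$, and connect the blocks arbitrarily into a spanning tree. All the $d_B$ vanish. By (9), each such $j$ adds $\frac\gamma2\max_{i<j}X_{ij}$ to $\sum_t\xi^t$.

Fix $j$, and condition on the variables $W_B^t$ and $\sigma_j^t$. The $X_{ij}$, $i<j$, are then independent simple random walks with $N=\sum_tW_B^t$ steps. In particular, their expected maximum is nonnegative.

Suppose that $j>\lceil b/2\rceil$ and $N\ge T/2$. Let
$$h=\min\{N,\lfloor\log_2\lceil b/2\rceil\rfloor\}\ge\tfrac12\min\{T,\ln b\}.$$
Cut $h$ disjoint segments of length $\lfloor N/h\rfloor\ge N/(2h)$ from each walk. Write each segment sum as its absolute value times an independent fair sign, tossing a coin when the sum is zero. By comparison of second and fourth moments, the absolute value has mean at least $\sqrt{N/(6h)}$.

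Using only these signs, select a walk with the most positive ones. There are at least $2^h$ walks, so with probability at least $1-1/\mathrm e$ all its $h$ signs are positive. The sum of its signs thus has mean at least $(1-2/\mathrm e)h\ge h/4$. Its unused steps have mean zero. The conditional expectation of $\max_{i<j}X_{ij}$ is therefore at least
$$\frac h4\sqrt{\frac N{6h}}\ge\frac{\sqrt{Nh}}{10}\ge\frac1{20}\sqrt{T\min\{T,\ln b\}}.$$

Since $\mathbb EW_B\ge1/2$, the event $N\ge T/2$ has probability at least $1/2$. There are $\lfloor n/b\rfloor\lfloor b/2\rfloor\ge n/6$ nodes with $j>\lceil b/2\rceil$. The resulting coefficient is $\frac\gamma2\cdot\frac1{20}\cdot\frac12\cdot\frac n6=\frac{\gamma n}{480}$. □

The learner's mixture in round $t$ is independent of the draws of that round. Lemmas 9 and 10 therefore give, for all $k\ge1$ and $3\le b\le n$,
$$R_T^{(k)}\ge\gamma\Big[\frac n{480}\sqrt{T\min\{T,\ln b\}}-T\big(\sqrt{n\ln k}+3b\ln k\big)\Big].\tag{12}$$

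### 5.5 MAIN RESULTS

**Theorem 2.** For $n\ge3$, $m\ge2$ and $T\ge1$, let $\rho=n\Lambda+n\ln m\sqrt{T\min\{T,\ln n\}}$. Then
$$\rho/600\le R_T^{(1)}\le80\,\rho.$$
Algorithm 1 attains the upper bound for all $T$ simultaneously, in $O(n^2)$ time per round.

*Proof.* For $T\ge\ln n$, the upper bound follows by adding Lemmas 1 and 4. For $T<\ln n$, Lemma 2 bounds the whole loss of the algorithm by $nT\ln(2m^2)\le3nT\ln m$.

By Lemma 8, the first term of $\rho$ is at most $81R_T^{(1)}$. By (12) with $k=1$ and $b=n$, the second is at most $480R_T^{(1)}$. □

**Theorem 3.** Let $n\ge3$, $m\ge2$, $T\ge1$ and $k\ge2$. Put $\kappa=n/\ln k$ and $L=\ln(2+\kappa)$. The regret of Algorithm 1 is
$$O\Big(n\Lambda+n\ln n\,\big[\ln(mT)+\sqrt{\kappa\ln m\ln(mT)}\big]\Big),$$
and
$$R_T^{(k)}=\Omega\Big(n\Lambda+n\ln m\,\min\big\{T,\sqrt{TL},\,L\sqrt\kappa\big\}\Big).$$
The implied constants are universal.

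*Proof.* We have $\lambda_T=O(\ln(mT))$, and hence $1/\eta_T=O\big(\ln(mT)+\sqrt{\kappa\ln m\ln(mT)}\big)$. Lemmas 1 and 7 give the upper bound.

For the lower bound, Lemma 8 supplies the term $n\Lambda$. Let $\epsilon=1/3840$. If $\kappa<\epsilon^{-2}$, the other term is $O(n\ln m)=O(n\Lambda)$, and we are done.

Otherwise, take $b=\lfloor\sqrt\kappa\rfloor\in[3,n]$. Then $\ln b=\Theta(L)$ and $\sqrt{n\ln k}+3b\ln k\le4n/\sqrt\kappa$. Let $T'=\min\{T,\lfloor\epsilon^2\kappa\ln b\rfloor\}\ge1$. This choice ensures that
$$\frac{T'}{\sqrt\kappa}\le\epsilon\min\{T',\sqrt{T'\ln b}\}.$$
By monotonicity and (12),
$$R_T^{(k)}\ge R_{T'}^{(k)}\ge\frac{\gamma n}{960}\min\{T',\sqrt{T'\ln b}\}.$$
If $T'=T$, the minimum is $\Omega(\min\{T,\sqrt{TL}\})$. If $T'<T$, then $T'=\Theta(\kappa L)$, and the minimum is $\Omega(L\sqrt\kappa)$. □

**Corollary 1.** For all $k\ge1$, with the convention $n/\ln1=\infty$,
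$$R_T^{(k)}=\tilde\Theta\Big(n\min\{T,m^2\}+n\sqrt{\min\{T,\,n/\ln k\}}\Big).$$

*Proof.* Combine Theorems 2 and 3, using $R_T^{(k)}\le R_T^{(1)}$ and $\Lambda=\tilde\Theta(\min\{T,m^2\})$. □

For binary variables and $n\le T\le\mathrm{poly}(n)$, the corollary shows three regimes:

- One forest has minimax regret $\tilde\Theta(n\sqrt T)$.
- Two forests, or any polynomial number of them, have minimax regret $\tilde\Theta(n^{3/2})$.
- The regret $\tilde O(n)$ of the full Bayesian mixture requires $\exp(\tilde\Omega(n))$ forests.

## 6 DISCUSSION

The game, the affine decomposition (3), and the use of perturbed leaders (Kalai and Vempala, 2005) for learning the structure are taken from Koriche (2016). The quadratic correction in our one-forest update follows the Prod algorithm of Cesa-Bianchi et al. (2007). Perturbed leaders on matroids have also been studied under semi-bandit feedback (Chen and Honda, 2026).

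Exponential weights over Markov trees go back to Meilă and Jaakkola (2006). Bhattacharyya et al. (2024) use them to derive batch learners. These output either one tree, from $\tilde O(n^3/\varepsilon^2+nm^2/\varepsilon)$ samples at constant confidence, or a mixture of exponentially many trees. Corollary 1 describes the online problem over the whole range between these two output sizes.

That two predictors can do much better than one is known in other settings. Audibert (2007) obtains fast rates in statistical aggregation from a two-point combination. Compton et al. (2026) use the curvature of the log-loss at midpoints in an online-to-batch conversion. The closest idea to Section 5.3 is due to Bhaskara et al. (2023), who let an oracle choose the better of two sampled actions and obtain regret $O(d^2\ln d)$ for linear losses in dimension $d$. For spanning trees, $d=\binom n2$, so their bound does not reach the order $n^{3/2}$.

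Several tools in the proofs have precedents. Breuer and Duits (2014) bound the cumulants of determinantal linear statistics by their variance. Lemma 5 is a two-sided statement of this kind, written as self-concordance in the sense of Bach (2010). Independent copies of a gadget with nearly tied trees appear in the lower bound of Bhattacharyya et al. (2021), where each gadget has three variables. The combination of coloring and Hölder's inequality behind (10) follows Janson (2004).

Our characterization is exact up to constants for $k=1$, but in general only up to logarithms for $k\ge2$. For $\ln k\le\sqrt n$ and $T\ge n\ln n$, the lower bound of Theorem 3 reads
$$\Omega\big(n\Lambda+n^{3/2}\ln n\ln m/\sqrt{\ln k}\big).$$
The upper bound has an extra factor $\sqrt{\ln(mT)/\ln m}$ on the second term, and an additive term $n\ln n\ln(mT)$. The two bounds agree when $T\le m^{O(1)}$, and closing the gap for longer horizons is open. We have not optimized the constants or evaluated the algorithm empirically. Finally, the comparator here is always a single forest, so Koriche's question about competing with arbitrary mixtures of trees is not addressed.

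## References

J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. In *Proc. of COLT*, 2014.

N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant, and T.-D. Vuong. Log-concave polynomials IV: Approximate exchange, tight mixing times, and near-optimal sampling of forests. In *Proc. of STOC*, 2021. arXiv:2004.07220.

J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. In *Proc. of NIPS*, 2007.

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. In *Proc. of ITCS*, 2023. arXiv:2211.02703.

A. Bhattacharyya, S. Gayen, E. Price, and N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow-Liu. In *Proc. of STOC*, 2021. arXiv:2011.04144.

A. Bhattacharyya, S. Gayen, P. George John, S. Sen, and N. V. Vinodchandran. Distribution learning meets graph structure sampling. arXiv:2405.07914, 2024.

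J. Breuer and M. Duits. The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles. *Advances in Mathematics*, 265:441–484, 2014.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

B. Chen and J. Honda. A polynomial-time best-of-both-worlds algorithm for matroid semi-bandit problems. arXiv:2611.30104, 2026.

C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14(3):462–467, 1968.

S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24(3):234–248, 2004.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

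W. Koolen, M. Warmuth, and J. Kivinen. Hedging structured concepts. In *Proc. of COLT*, 2010.

F. Koriche. Online forest density estimation. In *Proc. of UAI*, 2016.

M. Meilă and T. Jaakkola. Tractable Bayesian learning of tree belief networks. *Statistics and Computing*, 16(1):77–92, 2006.

Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3):175–186, 1987.
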